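# Sparse Bandits with Correlated Arms: Exploration Needs Only log N Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear contextual bandits with $N$ arms, $d$ features and an $s_0$-sparse parameter, where $N$ and $d$ may both exceed the horizon $T$. Kim and Paik (2019) obtained regret $O(s_0\sqrt T\log(dT))$ for arbitrarily correlated arms, assuming that the noise vanishes as $T$ grows. Later guarantees of order $\sqrt T$ allow constant noise, but they restrict the joint law of the arms or pay a power of $N$ or $d$. We show that a condition on the marginal law is enough. If each context is a polynomial of degree $k$ in a Gaussian or other rotation-invariant vector, then regret $O(\sqrt{s_0T\log(dT)(\log N)^k})$ is attainable at constant noise, for every covariance and every dependence among the arms. We prove a matching lower bound for each fixed $k$, and similar upper bounds for binary and log-concave contexts. The proof rests on a dimension reduction theorem: all rules for selecting one of $N$ Gaussian vectors can be represented on one random subspace of dimension $O(\log N)$. For well-conditioned contexts we also give a polynomial-time Lasso algorithm with regret $\tilde O(\sqrt{s_0T}+s_0^2)$.

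## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and sees the reward of that arm alone. In recommendation and advertising, each arm comes with a context vector $b_i(t)\in\mathbb R^d$, and a common model takes the mean reward to be $b_i(t)^T\beta$. There are often many arms and many features, of which only $s_0\ll d$ affect the reward. Arms offered at the same time are also strongly dependent, since they concern the same user and come from the same retrieval system.

Kim and Paik (2019) sought a guarantee suited to this situation: regret of order $\sqrt T$, with no polynomial dependence on $d$ or $N$, for correlated arms. The obstacle they identified is *non-compatibility*. Even when the contexts are well conditioned, the selected contexts need not be. Their Doubly-Robust Lasso Bandit avoids the selected design by regressing an inverse-probability-weighted pseudo-reward on the average context. The weights amplify the noise, and their theorem assumes a noise level $O((\log T/T)^{1/4})$.

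For constant noise, two approaches to $\sqrt T$ regret are known. One assumes that the joint law of the arms keeps the selected design well conditioned. The other makes no assumption on the contexts and gives regret $\tilde O(\sqrt{s_0T\min(N,d)})$. Some assumption beyond good conditioning is needed to do better. Hao et al. (2020) proved a $T^{2/3}$ lower bound in high dimension for arm sets that admit a well-conditioned exploration distribution.

In this paper we restrict the shape of the *marginal* law of a context and leave the joint law free. The selected design can then be badly conditioned, but we show that this costs only a power of $\log N$. For Gaussian marginals, the law of the selected arm is a mixture of measures on random subspaces of dimension $O(\log N)$, and the same random subspace serves all selection rules. Arguments that pay for the dimension can be run inside this subspace.

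Our contributions are the following.

- We prove this dimension reduction theorem. It implies that the decoupling coefficient, which measures the cost of exploration, is $O((\log N)^k)$ for contexts of degree $k$. The general bound is $\min(N,d)$.
- We deduce regret $O(\sqrt{s_0T\log(dT)(\log N)^k})$ at constant noise. The bound needs no compatibility, diversity, margin or i.i.d. condition.
- We prove a lower bound that matches it up to a constant depending on $k$ in the high-dimensional regime.
- We propose a polynomial-time algorithm, the Completed Lasso Bandit, with regret $\tilde O(\sqrt{s_0T}+s_0^2)$ for well-conditioned marginals and arbitrarily dependent arms.

### 1.1 Related Work

Well-conditioned selected designs have been derived from independent Gaussian perturbations (Sivakumar et al., 2020), symmetry and balanced covariance (Oh et al., 2021), and diversity or anti-concentration (Ren and Zhou, 2024; Chakraborty et al., 2023). Lee et al. (2025) assume compatibility on the optimal arm and a margin condition, and show that several earlier sets of assumptions imply theirs. Ichikawa et al. (2024) require one arm to be independent of the others and ask what happens when all arms are correlated. Without such assumptions, Abbasi-Yadkori et al. (2012) pay $\sqrt d$, while Foster and Rakhlin (2020) and Zhang (2022) pay $\sqrt N$.

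Our first algorithm is the Feel-Good Thompson Sampling of Zhang (2022). The passage from decoupling to regret is also his, and builds on the information ratio of Russo and Van Roy (2016). What is new is the bound on the coefficient. Earlier bounds based on a density ratio $M$ are linear in $M$ (Zhu and Mineiro, 2022; Xie et al., 2023), whereas ours are polylogarithmic. Hypercontractivity was used to sample sets by random subspaces in Klartag and Regev (2011) and by random subcubes in Amireddy et al. (2024). We borrow the subcubes of the latter for binary contexts.

Kelner et al. (2023, 2024) study efficient sparse regression for i.i.d. Gaussian designs with a few outlying eigenvalues. Leaving a small set of coordinates unpenalized appears in Kelner et al. (2023) and Chandrasekaran et al. (2025). We use this idea for adaptively collected data. Manikantan and Bhattacharjee (2026) study the spectrum of the selected design in Gaussian bandits.

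## 2 Settings and Assumptions

At time $t$ the learner observes $b_1(t),\dots,b_N(t)\in\mathbb R^d$ and pulls an arm $a(t)$. Writing $x_t=b_{a(t)}(t)$, it receives $r_t=x_t^T\beta+\eta_t$, where $\|\beta\|_0\le s_0$. The regret is
$$regret(t)=\max_i b_i(t)^T\beta-x_t^T\beta,\qquad R(T)=\sum_{t=1}^T regret(t).$$
Let $\mathcal F_{t-1}$ be the full history up to the end of round $t-1$. Given $\mathcal F_{t-1}$, the learner's randomization in round $t$ is independent of nature's draw of the contexts. We write $P_E$ for the orthogonal projection onto $E$, and $\|v\|_V^2=v^TVv$.

**A1. Bounded norms.** $\|b_i(t)\|_\infty\le1$ and $\|\beta\|_1\le1$.

**A2. Marginal context assumption.** In round $t$, nature draws a polynomial map $\Psi_t:\mathbb R^p\to\mathbb R^d$ of degree at most $k$. It then draws $z_1(t),\dots,z_N(t)\in\mathbb R^p$ and reveals $b_i(t)=\Psi_t(z_i(t))$. For every Borel set $A$,
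$$\sum_{i=1}^N\mathbb P\big(z_i(t)\in A\mid\mathcal F_{t-1},\Psi_t\big)\le M\mu(A).\tag{1}$$
The probability measure $\mu$ is of one of three types:

1. rotation invariant;
2. uniform on $\{-1,1\}^p$;
3. log-concave, in which case $k=1$.

If each $z_i(t)$ has conditional law $\mu$, then (1) holds with $M=N$, however the arms depend on one another. The learner does not see $\Psi_t$ or the $z_i(t)$, and $p$ is arbitrary.

Type 1 with $k=1$ covers elliptical laws of any location and covariance, singular or not. Larger $k$ allows interaction terms. The map $\Psi_t$ may depend on the past and on arbitrary user features. Unbounded contexts, such as the correlated Gaussians simulated by Kim and Paik (2019), are brought under A1 by rescaling and conditioning on a likely event. This at most doubles $M$.

**A3. Sub-Gaussian error.** Given $\mathcal F_{t-1}$, the current contexts and the learner's randomization, $\eta_t$ is $R$-sub-Gaussian for some $R\ge1$.

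A2 does not prevent non-compatibility. Let $u=(e_1+e_2)/\sqrt2$ and $v=(e_1-e_2)/\sqrt2$, and let $\beta$ be a positive multiple of $u$. Let $A=\{z:u^Tz>a\}$ have Gaussian measure $N^{-2/3}$. Choose $\varepsilon=O(N^{-1/3})$ so that $W=A\cap\{|v^Tz|\le\varepsilon\}$ has measure $w=(1-N^{-2/3})/(N-1)$.

With probability $Nw$, draw one arm from the Gaussian law conditioned on $W$ and the others conditioned on $A^c$. Otherwise let all arms equal one draw conditioned on $A\setminus W$. After a random shuffle, every arm is exactly standard Gaussian. Yet the optimal arm has second moment $O(N^{-2/3})$ in the direction $v$, which is supported on $supp(\beta)$.

For the polynomial-time algorithm only, we replace A2 by the following assumption.

**A4. Few lost directions.** There are $\ell\le d$, $\kappa\in(0,1]$ and $K\ge1$ such that, almost surely, for every $t$, every subspace $E$ of dimension $\ell$ and every unit vector $v$,
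$$\mathbb E\big[\min_i\|P_Eb_i(t)\|_2^2\mid\mathcal F_{t-1}\big]\ge\kappa\ell,\qquad \mathbb P\big(\max_i|b_i(t)^Tv|>K\mid\mathcal F_{t-1}\big)\le\delta/T,$$
where $\delta$ is the confidence parameter.

With $\ell=1$ this is a diversity condition, and the example forces $\kappa=O(N^{-2/3})$. A logarithmic $\ell$ removes the dependence of $\kappa$ on $N$.

**Lemma 2.1.** *Suppose A2 holds with $\Psi_t(z)=\Xi_tz$ and $\phi^2I\preceq\Xi_t\Xi_t^T\preceq I$. Then A4 holds with $\kappa=\Omega(\phi^2)$ and the following parameters, provided $\ell\le d$.*

- *If $\mu$ is standard Gaussian or uniform on the cube, $\ell=O(\log 2M)$ and $K=O(\sqrt{\log(2MT/\delta)})$.*
- *If $\mu$ is isotropic log-concave, $\ell=O(\log^22M)$ and $K=O(\log(2MT/\delta))$.*

## 3 Exploration in Few Dimensions

By (1), the latent vector selected by any rule has a law $\nu\le M\mu$. Sections 3.1 and 3.2 describe these laws. Sections 3.3 and 3.4 present the algorithms.

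### 3.1 One random subspace for all selection rules

We define a random subspace $E\subseteq\mathbb R^p$ of dimension at most $m$.

- For type 1, let $m=\lceil2000\log(2eM)\rceil$ and let $E$ be the span of $m$ independent standard Gaussian vectors.
- For type 2, let $m=\lceil3\log^2(2M)\rceil$. Draw independent uniform signs $\varepsilon_j$ and labels $\sigma(j)\in\{1,\dots,m\}$, and let $E=\{(\varepsilon_jy_{\sigma(j)})_{j\le p}:y\in\mathbb R^m\}$.

**Lemma 3.1.** *For $\mu$ of type 1 or 2 and every open set $A\subseteq\mathbb R^p$,*
$$\mathbb P(E\cap A\ne\emptyset)\ge\tfrac18\min\{1,M\mu(A)\}.$$

This is the condition in a marriage theorem, and it yields the following representation.

**Theorem 3.2 (Dimension reduction).** *Let $\mu$ be of type 1 or 2. Every probability measure $\nu\le M\mu$ can be written as $\nu=\mathbb E[\nu_E]$, where $\nu_E$ is a nonnegative measure on $E$ of total mass at most $8$.*

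The law of $E$ does not depend on $\nu$, and $m$ does not depend on $p$.

### 3.2 A decoupling inequality

Set $\Gamma=8\binom{m+k}{k}$ for types 1 and 2. For type 3, set $\Gamma=C\log^2(2M)$ with a large universal constant $C$. For fixed $k$, the three values are $O(\log^k2M)$, $O(\log^{2k}2M)$ and $O(\log^22M)$.

**Theorem 3.3.** *Let $\pi$ be a probability vector on a finite set. For each index $\theta$, let $\nu_\theta\le M\mu$ be a probability measure and $f_\theta$ a polynomial of degree at most $k$. With $\bar\nu=\sum_\theta\pi_\theta\nu_\theta$,*
$$\Big(\sum_\theta\pi_\theta\int|f_\theta|\,d\nu_\theta\Big)^2\le\Gamma\sum_\theta\pi_\theta\int f_\theta^2\,d\bar\nu.\tag{2}$$

In the application, $f_\theta$ is the prediction error of a candidate $\theta$, and $\nu_\theta$ is the law of the arm it prefers. The left side controls regret. The right side measures the error on the data that the learner collects.

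When $\bar\nu=\mu$ is Gaussian or uniform on the cube, (2) follows from the classical level-$k$ inequality (O'Donnell, 2014). That case corresponds to uniform exploration. Theorem 3.3 holds under the selected law $\bar\nu$, where a polynomial can be far smaller than under $\mu$.

### 3.3 Feel-Good Thompson Sampling

Let $\Theta$ consist of the $s_0$-sparse vectors with $\|\theta\|_1\le1$ and entries that are multiples of $1/(s_0T)$. Then $|\Theta|\le(3ds_0T)^{s_0}$, and rounding $\beta$ toward zero gives $\theta^\circ\in\Theta$ with $\|\theta^\circ-\beta\|_1\le1/T$. Put
$$\Lambda=\log(e|\Theta|/\delta^2),\qquad\alpha=\frac1{8R^2},\qquad\lambda=\sqrt{\frac{\Lambda}{16R^2\Gamma T}}.$$

> **Algorithm 1** (Zhang, 2022). For $t=1,\dots,T$:
>
> 1. Draw $\theta_t\in\Theta$ from $\pi_t(\theta)\propto\exp\sum_{t'<t}\big[\lambda\max_ib_i(t')^T\theta-\alpha(r_{t'}-x_{t'}^T\theta)^2\big]$.
> 2. Pull the first arm maximizing $b_i(t)^T\theta_t$.

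### 3.4 Completed Lasso Bandit algorithm

Algorithm 1 enumerates supports. To avoid this, we locate $\ell$ directions whose addition makes the selected design well conditioned on sparse vectors. Lasso then determines $\beta$ up to $\ell$ missing coefficients, which a low-dimensional bandit learns from the residual rewards. Let
$$L=\log\frac{2dT}\delta,\quad\tau=\frac\kappa{256s_0},\quad h=\Big\lceil\frac{4\ell L}\tau\Big\rceil,\quad n_0=\Big\lceil\frac{64Lh^2}{\kappa^2}\Big\rceil,\quad\zeta=40KR\ell\sqrt{\frac{hL}\kappa}.$$
After $n$ rounds, put $\hat\Sigma=\frac1n\sum_{t\le n}x_tx_t^T$, $V=\hat\Sigma+I/n$, and
$$\epsilon_n=2\sqrt{L/n},\qquad\lambda_n=12R\sqrt{L/n},\qquad\omega=2R\sqrt{hL/n}.$$
For a coordinate set $H$, let $V/H$ be the Schur complement, so that $w^T(V/H)w=\min\{v^TVv:v_{H^c}=w\}$.

> **Algorithm 2** (Completed Lasso Bandit). Pull arbitrary arms for $n_0$ rounds. For each $n=n_0,2n_0,4n_0,\dots$ below $T$:
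>
> 1. Find $S\succeq0$ within $\epsilon_n$ of $\hat\Sigma$ in every entry, whose $\ell$ smallest eigenvalues sum to at least $\kappa\ell$. (If none exists, take $S=I$.) Let $P$ project onto the corresponding $\ell$ eigenvectors, and set $U=V+\kappa P$.
> 2. Start with $H=\emptyset$. While some $j\notin H$ has $(U/H-V/H)_{jj}>\tau$, add $j$ to $H$.
> 3. Compute $\hat\beta\in\arg\min_{\|\theta\|_1\le1}\big\{\frac1n\sum_{t\le n}(r_t-x_t^T\theta)^2+\lambda_n\|\theta_{H^c}\|_1\big\}$.
> 4. Let $\mathcal C=\{v:\|v\|_1\le2,\ \|v\|_V\le4\omega,\ \|v_{H^c}\|_1\le3\omega\sqrt h\}$. Find $u_1,\dots,u_\ell\in\mathcal C$ such that every point of $P\mathcal C$ equals $\sum_j\xi_jPu_j$ for some $\xi\in[-2,2]^\ell$.
> 5. Define $\psi(b)=(b^Tu_1,\dots,b^Tu_\ell)^T$. For $n<t\le\min(2n,T)$, pull an arm maximizing
> $$b_i(t)^T\hat\beta+\psi(b_i(t))^T\hat\xi_{t-1}+2\zeta\|\psi(b_i(t))\|_{G_{t-1}^{-1}},$$
> where $G_t=I+\sum_{n<t'\le t}\psi(x_{t'})\psi(x_{t'})^T$ and $\hat\xi_t=G_t^{-1}\sum_{n<t'\le t}\psi(x_{t'})(r_{t'}-x_{t'}^T\hat\beta)$.

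Steps 1 and 3 are convex programs, since the sum of the $\ell$ smallest eigenvalues is concave. Step 4 asks for an approximate barycentric spanner, which takes $\mathrm{poly}(\ell)$ linear optimizations over $\mathcal C$ (Awerbuch and Kleinberg, 2008). As is customary, we treat convex programs as solved exactly. The running time is polynomial in $d$, $N$ and $T$.

**Lemma 3.4.** *Suppose A1, A3 and A4 hold and $\delta\le1/4$. With probability at least $1-2\delta$, at every update time $n$,*
$$\beta=\hat\beta+\sum_{j=1}^\ell\xi_ju_j+\Delta',\qquad\xi\in[-2,2]^\ell,\qquad\|\Delta'\|_2\le\frac{\zeta}{K\sqrt n},$$
*where $\xi$ and $\Delta'$ are $\mathcal F_n$-measurable.*

## 4 Regret analysis

**Theorem 4.1.** *Suppose A1, A2 and A3 hold. With probability at least $1-3\delta$, Algorithm 1 satisfies*
$$R(T)\le9R\sqrt{\Gamma T\log(e|\Theta|/\delta^2)}.$$
*In particular, for type 1 with fixed $k$ and $M=O(N)$,*
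$$R(T)=O\Big(R\sqrt{T\,\big(s_0\log(dT)+\log(1/\delta)\big)\,(\log N)^k}\Big).$$

The proof uses only two facts about $\Theta$: the values $b_i(t)^T\theta$ lie in $[-1,1]$ on $\Theta\cup\{\beta\}$, and some $\theta^\circ$ predicts within $1/T$ of $\beta$. It therefore also covers the $\ell_2$ normalization of Kim and Paik (2019). It applies to any other structure on $\beta$, such as low rank, through its covering number.

**Theorem 4.2.** *For every $k\ge1$ there are $c_k,N_k>0$ with the following property. Let $q=\lfloor d/s_0\rfloor$ and $B=\sqrt{2\log(4qN)}$. Suppose $N\ge N_k$, $q\ge B^{8k}$ and $T\ge2s_0^3B^{2k}\log q$. For every algorithm there is an instance satisfying A1–A3, with i.i.d. contexts, Gaussian $\mu$, $M=2N$ and $R=1$, on which*
$$\mathbb E[R(T)]\ge c_k\sqrt{s_0T\log q\,(\log N)^k}.$$

If also $s_0\le\sqrt d$ and $T\le d^{O(1)}$, the two theorems show that the minimax regret for type 1 is $\Theta(\sqrt{s_0T\log d\,(\log N)^k})$.

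**Theorem 4.3.** *Suppose A1, A3 and A4 hold and $\delta\le1/4$. With probability at least $1-4\delta$, Algorithm 2 satisfies*
$$R(T)\le2n_0+28\zeta\sqrt{\ell LT}=O\Big(\frac{s_0^2\ell^2L^3}{\kappa^4}+\frac{KR\ell^2L^{3/2}}{\kappa}\sqrt{s_0T}\Big).$$

In the setting of Lemma 2.1 this is $\tilde O(s_0^2/\phi^8+R\sqrt{s_0T}/\phi^2)$, where $\tilde O$ hides powers of $\log(dMT/\delta)$.

### 4.1 Sketch of proofs

For Lemma 3.1 with Gaussian $\mu$, we replace $A$ by the cone it generates and add one random line at a time. By hypercontractivity, each line enlarges the measure by a constant factor with constant probability. After $O(\log M)$ lines the cone is large, so it contains a fresh Gaussian vector with constant probability. This puts a point of $A$ in the span. Theorem 3.2 follows by a marriage theorem. Polynomials restricted to $E$ form a space of dimension at most $\binom{m+k}k$, which gives Theorem 3.3.

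For Theorem 4.1, the regret of a sampled $\theta_t$ equals its prediction error on its preferred arm minus its optimism. Inequality (2) converts the prediction error into a squared error on the collected data. Exponential weighting then controls the squared error and the optimism together.

For Theorem 4.2, selection among $N$ arms can enlarge the empirical variance of only polylogarithmically many coordinates. The learner is unlikely to enlarge the right ones and so collects little reward.

For Theorem 4.3, a determinant argument shows that Step 2 stops with $|H|\le h$. Outside $H$ the design then satisfies a restricted eigenvalue condition, which gives Lemma 3.4. What remains is a slightly misspecified linear bandit in dimension $\ell$.

Complete proofs are in the Supplementary Material.

## 5 Concluding remarks

Arm selection can destroy the compatibility condition. For the marginal laws considered here, this costs only a power of $\log N$, whatever the dependence among the arms. Neither vanishing noise nor a diversity condition is then needed for $\sqrt T$ regret in high dimension.

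A2 restricts the shape of the marginal law and is not implied by the compatibility assumption of Kim and Paik (2019). Algorithm 1 is not efficient, and Algorithm 2 needs A4 and loses logarithmic factors. We have not determined the optimal power of $\log N$ for the cube, or whether Theorem 3.3 extends to log-concave measures when $k\ge2$.

---

# Supplementary Material

We use the following published results.

**(F1) Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). Let $X,Y$ be $\rho$-correlated standard Gaussian vectors, or $\rho$-correlated uniform sign vectors. If $\mathbb P(X\in A)=a$, then $\mathbb P(X\in A,Y\in A)\le a^{2/(1+|\rho|)}$.

**(F2) Couplings** (Strassen, 1965, Theorem 11). Let $P_1,P_2$ be probability measures on Polish spaces, and let $\Omega$ be closed in the product. Suppose $P_2(A)\le P_1\{x:(x,y)\in\Omega\text{ for some }y\in A\}$ for all open $A$. Then some coupling of $P_1$ and $P_2$ is concentrated on $\Omega$.

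**(F3) Small balls and tails.** There is a universal $c\in(0,1)$ such that the following holds for every $\ell$-dimensional subspace $F$, unit vector $v$ and $u\ge0$. If $\mu$ is standard Gaussian or uniform on the cube (Rudelson and Vershynin, 2013),
$$\mu(\|P_Fz\|_2^2\le c\ell)\le2e^{-c\ell},\qquad\mu(|v^Tz|>u)\le2e^{-u^2/2}.$$
If $\mu$ is isotropic log-concave, the two bounds are $2e^{-c\sqrt\ell}$ (Paouris, 2012) and $2e^{-cu}$ (Borell, 1974).

**(F4) Self-normalized sums** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\psi_t$ be determined before $\eta_t$, and let $G_n=I+\sum_{t\le n}\psi_t\psi_t^T$. With probability at least $1-\delta'$, for all $n$,
$$\Big\|\sum_{t\le n}\eta_t\psi_t\Big\|^2_{G_n^{-1}}\le R^2\big(\log\det G_n+2\log(1/\delta')\big).$$
Moreover, $\sum_{t\le n}\min\{1,\|\psi_t\|^2_{G_{t-1}^{-1}}\}\le2\log\det G_n$ always holds.

## A Proof of Lemma 2.1

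Condition on $\mathcal F_{t-1}$ and $\Psi_t$. For an $\ell$-dimensional $E$, the subspace $F=\Xi_t^TE$ also has dimension $\ell$, and
$$\|P_E\Xi_tz\|_2=\sup_{0\ne v\in E}\frac{z^T\Xi_t^Tv}{\|v\|_2}\ge\phi\|P_Fz\|_2.$$
Choose $\ell$ so that the first bound in (F3) is at most $1/(2M)$. By (1), with probability at least $1/2$, every arm has $\|P_Fz_i(t)\|_2^2\ge c\ell$. This gives $\kappa=c\phi^2/2$.

Since $\|\Xi_t^Tv\|_2\le\|v\|_2$, the second bound in (F3) together with (1) gives the stated $K$. ∎

## B Proof of Lemma 3.1

Let $\gamma$ be the standard Gaussian measure. For type 1 it suffices to treat $\mu=\gamma$. Indeed, the claim is trivial if $0\in A$. Otherwise let $Q_0=\{\lambda z:\lambda\ne0,\ z\in A\}$. A subspace meets $A$ exactly when it meets $Q_0$, and rotation invariance gives $\mu(A)\le\mu(Q_0)\le\gamma(Q_0)$.

**Step 1: one random line enlarges a cone.** Let $Q$ be open and invariant under multiplication by nonzero scalars, with $a=\gamma(Q)\in(0,e^{-2}]$. We claim that for $g\sim\gamma$,
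$$\mathbb P\big(\gamma(Q+\mathbb Rg)\ge1.2a\big)\ge1/170.\tag{i}$$

Let $u=1/\log(1/a)\le1/2$, so that $a^u=1/e$. Take $x\sim\gamma$ independent of $g$, and put $X^\pm=\sqrt{1-u}\,x\pm\sqrt u\,g$. Define
$$W(g)=\mathbb P(X^+\in Q\text{ or }X^-\in Q\mid g),\qquad w(g)=\mathbb P(X^+\in Q\mid g).$$
If $X^+$ or $X^-$ lies in $Q$, then $x\in Q+\mathbb Rg$. Hence $\gamma(Q+\mathbb Rg)\ge W(g)$.

The vectors $X^\pm$ have correlation $1-2u$. By (F1), both lie in $Q$ with probability at most $a^{1/(1-u)}\le a^{1+u}=a/e$. Thus $\mathbb EW\ge(2-1/e)a\ge1.63a$.

Two copies of $X^+$ that share $g$ have correlation $u$, so $\mathbb Ew^2\le a^{2/(1+u)}\le a^{2-2u}=e^2a^2$. Since $W(g)\le w(g)+w(-g)$, we get $\mathbb EW^2\le30a^2$. By Cauchy–Schwarz,
$$1.63a\le1.2a+\sqrt{30a^2\,\mathbb P(W\ge1.2a)},$$
which proves (i).

**Step 2: Gaussian sets of measure at least $1/(2M)$.** Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, and let $Q_j=Q_0+\mathrm{span}(g_1,\dots,g_j)$. These sets are open, increasing and invariant under nonzero scalars.

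While $\gamma(Q_j)\le e^{-2}$, (i) shows that each step multiplies the measure by at least $1.2$ with conditional probability at least $1/170$. The expected number of steps needed to exceed $e^{-2}$ is therefore at most $170(1+\log(2M)/\log1.2)$.

After that, $g_{j+1}\in Q_j$ has conditional probability at least $e^{-2}$ at each step. On this event $g_{j+1}=\lambda z+v$, with $\lambda\ne0$, $z\in A$ and $v\in\mathrm{span}(g_1,\dots,g_j)$. So $z\in\mathrm{span}(g_1,\dots,g_{j+1})$.

The first time the span meets $A$ thus has mean at most $1000\log(2eM)$. Markov's inequality gives $\mathbb P(E\cap A\ne\emptyset)\ge1/2$.

**Step 3: subsets of the cube of measure $a\ge1/(2M)$.** Let $Z$ be the fraction of $y\in\{-1,1\}^m$ for which $(\varepsilon_jy_{\sigma(j)})_j\in A$. Then $\mathbb EZ=a$.

For fixed $y,y'$, the two resulting points are $\rho$-correlated with $\rho=y^Ty'/m$. For uniform $y,y'$, this $\rho$ is an average of $m$ independent signs. By (F1),
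$$\mathbb EZ^2\le a^2\,\mathbb Ee^{2|\rho|\log(2M)}\le2a^2e^{2\log^2(2M)/m}\le4a^2.$$
Hence $\mathbb P(E\cap A\ne\emptyset)\ge\mathbb P(Z>0)\ge1/4$.

**Step 4: smaller sets.** Let $0<a=\mu(A)<1/(2M)$, and let $n=\lceil1/(Ma)\rceil\le2/(Ma)$. Let $A'\subseteq(\mathbb R^p)^n$ be the open set of points with at least one block in $A$. Its product measure is $1-(1-a)^n\ge1-e^{-1/M}\ge1/(2M)$.

Steps 2 and 3 hold in every dimension, so the random subspace of $\mathbb R^{pn}$ meets $A'$ with probability at least $1/4$. Its projection onto each block is distributed as $E$. A union bound gives $1/4\le n\,\mathbb P(E\cap A\ne\emptyset)$, so this probability is at least $Ma/8$. ∎

## C Proof of Theorem 3.2

Identify subspaces of dimension at most $m$ with their orthogonal projections, so that they form a compact metric space. Add an isolated point $*$ to $\mathbb R^p$, and let $P_2=(\nu+7\delta_*)/8$. Let $P_1$ be the law of $E$. The set $\Omega=\{(E,z):z\in E\text{ or }z=*\}$ is closed.

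The condition of (F2) is trivial for open sets containing $*$. For any other open $A$, Lemma 3.1 gives
$$P_2(A)=\nu(A)/8\le\tfrac18\min\{1,M\mu(A)\}\le\mathbb P(E\cap A\ne\emptyset).$$
So a coupling concentrated on $\Omega$ exists. Let $\nu_E$ be $8$ times the conditional law of the second coordinate given $E$, restricted to $\mathbb R^p$. It has the stated properties. ∎

## D Proof of Theorem 3.3

We may assume that all $\pi_\theta>0$ and that the right side of (2) is finite.

**Types 1 and 2.** Write $\nu_\theta=\mathbb E[\nu_{\theta,E}]$ by Theorem 3.2. Let $\bar\nu_E=\sum_\theta\pi_\theta\nu_{\theta,E}$, and let $\|\cdot\|_E$ be the norm of $L^2(\bar\nu_E)$.

For almost every $E$, the $f_\theta$ span a subspace of $L^2(\bar\nu_E)$. Its dimension is at most $D=\binom{m+k}k$, since $\bar\nu_E$ is concentrated on $E$. Let $w$ be the sum of the squares of an orthonormal basis of this subspace. Then $\int w\,d\bar\nu_E\le D$, and $|f_\theta|\le\sqrt w\,\|f_\theta\|_E$ almost everywhere. Since $\nu_{\theta,E}$ has mass at most $8$, Cauchy–Schwarz gives
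$$\sum_\theta\pi_\theta\int|f_\theta|\,d\nu_{\theta,E}\le\Big(\int w\,d\bar\nu_E\Big)^{1/2}\Big(8\sum_\theta\pi_\theta\|f_\theta\|_E^2\Big)^{1/2}\le\Big(8D\sum_\theta\pi_\theta\|f_\theta\|_E^2\Big)^{1/2}.$$
Take expectations over $E$. Jensen's inequality and $\mathbb E\|f_\theta\|_E^2=\int f_\theta^2\,d\bar\nu$ give (2).

**Type 3.** After an affine change of variables on the affine hull of its support, $\mu$ is isotropic and has a density. Let $\tilde z=(1,z)$ and write $f_\theta=v_\theta^T\tilde z$. Define
$$S=\int\tilde z\tilde z^T\,d\bar\nu,\qquad y_\theta=\int\mathrm{sign}(f_\theta)\,\tilde z\,d\nu_\theta.$$
The matrix $S$ is invertible because $\bar\nu$ has a density. Since $\int|f_\theta|\,d\nu_\theta=v_\theta^Ty_\theta$, Cauchy–Schwarz reduces (2) to $\sum_\theta\pi_\theta y_\theta^TS^{-1}y_\theta\le\Gamma$.

Choose $\ell=O(\log^22M)$ with $2e^{-c\sqrt\ell}\le1/(2M)$. By (F3) and $\bar\nu\le M\mu$, we have $\int\|P_Fz\|_2^2\,d\bar\nu\ge c\ell/2$ for every $\ell$-dimensional $F$. So $\int zz^T\,d\bar\nu$ has fewer than $\ell$ eigenvalues below $c/2$. By interlacing, $S$ has at most $\ell$ such eigenvalues.

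Expand $S^{-1}$ in its eigenvectors. Since $\sum_\theta\pi_\theta y_\theta y_\theta^T\preceq S$, each eigenvalue below $c/2$ contributes at most $1$. The others contribute at most $(2/c)\max_\theta\|y_\theta\|_2^2$ in total. Finally, (F3) gives
$$\|y_\theta\|_2\le1+\int_0^\infty\min\{1,2Me^{-cu}\}\,du=O(\log2M).\qquad∎$$

## E Proof of Lemma 3.4

For $n\ge n_0$ we have $4\epsilon_nh\le\kappa$ and $2\epsilon_n\le\tau$.

**Two events.** Let $\bar S=\frac1n\sum_{t\le n}\mathbb E[x_tx_t^T\mid\mathcal F_{t-1}]$. By A4, $\mathrm{tr}(P_E\bar S)\ge\kappa\ell$ for every $\ell$-dimensional $E$. By the Azuma–Hoeffding inequality, each entry of $\hat\Sigma-\bar S$ exceeds $\epsilon_n$ in absolute value with probability at most $2e^{-2L}$. So with probability at least $1-\delta$, the matrix $\bar S$ is feasible in Step 1 for all $n\le T$.

Next, apply (F4) to the restriction of $x_t$ to each coordinate set of size $\min(2h,d)$, with $\delta'=\delta d^{-2h}$. The determinants are at most $(1+T)^{2h}$, so the bound in (F4) is at most $4R^2hL$. Hence, with probability at least $1-\delta$, for all $n\le T$,
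$$\frac1n\Big|\sum_{t\le n}\eta_tx_t^Tv\Big|\le\omega\|v\|_V\quad\text{whenever }\|v\|_0\le2h.\tag{ii}$$
We work on these two events.

**The set $H$ is small.** Write $U_H$ and $V_H$ for principal submatrices. Adding $j$ to $H$ multiplies $\det U_H/\det V_H$ by $(U/H)_{jj}/(V/H)_{jj}$. This factor is at least $1+\tau/2\ge e^{\tau/4}$, because $(V/H)_{jj}\le V_{jj}\le2$.

Since $V\succeq I/n$ and $P$ is a projection of rank $\ell$, the ratio never exceeds $(1+n)^\ell\le e^{\ell L}$. Therefore $|H|\le4\ell L/\tau\le h$.

**Restricted eigenvalues outside $H$.** Step 1 ensures $S+\kappa P\succeq\kappa I$, so $v^TUv\ge\kappa\|v\|_2^2-\epsilon_n\|v\|_1^2$. Using $\|v\|_1^2\le2h\|v\|_2^2+2\|v_{H^c}\|_1^2$, we obtain
$$v^TUv\ge\frac\kappa2\|v\|_2^2-2\epsilon_n\|v_{H^c}\|_1^2\quad\text{for all }v.\tag{iii}$$
The matrix $U/H-V/H$ is positive semidefinite because $U\succeq V$. When Step 2 stops, its diagonal entries are at most $\tau$, and so all its entries are at most $\tau$ in absolute value. With $w=v_{H^c}$, it follows that
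$$\|v\|_V^2\ge w^T(V/H)w\ge w^T(U/H)w-\tau\|w\|_1^2\ge\frac\kappa2\|w\|_2^2-2\tau\|w\|_1^2.\tag{iv}$$

**The noise term.** We extend (ii) by Maurey's sampling argument. Given any $v$ with $w=v_{H^c}\ne0$, replace $w$ by the average of $h$ independent vectors, each equal to $\|w\|_1\mathrm{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$.

The result $\tilde v$ is $2h$-sparse, has mean $v$, and satisfies $\mathbb E\|\tilde v\|_V^2\le\|v\|_V^2+2\|w\|_1^2/h$. Averaging (ii) and using $\omega\sqrt{2/h}\le\lambda_n/4$ gives
$$\frac1n\Big|\sum_{t\le n}\eta_tx_t^Tv\Big|\le\omega\|v\|_V+\frac{\lambda_n}4\|v_{H^c}\|_1\quad\text{for all }v.\tag{v}$$

**The Lasso error.** Let $\Delta=\hat\beta-\beta$, $w=\Delta_{H^c}$ and $I_0=supp(\beta)$. Note that $\|\Delta\|_2^2/n\le4/n\le\omega^2$. Optimality of $\hat\beta$ and (v) give
$$\|\Delta\|_V^2\le\omega^2+2\omega\|\Delta\|_V+\frac{\lambda_n}2\|w\|_1+\lambda_n\big(2\|w_{I_0}\|_1-\|w\|_1\big).$$
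By (iv) and the choice of $\tau$,
$$\|w_{I_0}\|_1\le\sqrt{s_0}\,\|w\|_2\le\sqrt{2s_0/\kappa}\,\|\Delta\|_V+\tfrac18\|w\|_1.$$
Since $h\ge1024s_0/\kappa$, we have $2\lambda_n\sqrt{2s_0/\kappa}\le\omega$. Therefore
$$\|\Delta\|_V^2+\frac{\lambda_n}4\|w\|_1\le3\omega\|\Delta\|_V+\omega^2.$$
This implies $\|\Delta\|_V\le4\omega$ and $\|w\|_1\le13\omega^2/\lambda_n\le3\omega\sqrt h$. Thus $\beta-\hat\beta\in\mathcal C$.

**The missing coefficients.** By Step 4, there is $\xi\in[-2,2]^\ell$ such that $\Delta'=\beta-\hat\beta-\sum_j\xi_ju_j$ satisfies $P\Delta'=0$. The $Pu_j$ form a basis of the range of $P$, so $\xi$ is unique and $\mathcal F_n$-measurable.

Since $\mathcal C$ is symmetric and convex, $\Delta'\in3\ell\,\mathcal C$. Also $\|\Delta'\|_U=\|\Delta'\|_V$. Hence (iii) gives
$$\frac\kappa2\|\Delta'\|_2^2\le9\ell^2\omega^2(16+18\epsilon_nh)\le200\ell^2\omega^2.$$
So $\|\Delta'\|_2\le20\ell\omega/\sqrt\kappa=\zeta/(K\sqrt n)$. ∎

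## F Proof of Theorem 4.1

We follow Zhang (2022). If $\lambda>1/4$, the claimed bound exceeds $2T$ and is trivial, so assume $\lambda\le1/4$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, and define
$$D_t(\theta)=x_t^T(\theta-\beta),\qquad F_t(\theta)=\max_ib_i(t)^T\theta-\max_ib_i(t)^T\beta.$$
Both lie in $[-2,2]$. Put $\bar D_t=\mathbb E_t\sum_\theta\pi_t(\theta)D_t(\theta)^2$ and $\bar F_t=\mathbb E_t\sum_\theta\pi_t(\theta)F_t(\theta)$.

**Decoupling.** We have $regret(t)=D_t(\theta_t)-F_t(\theta_t)$. Condition on $\mathcal F_{t-1}$ and $\Psi_t$. Let $\nu_\theta$ be the law of the latent vector of the arm preferred by $\theta$, and let $f_\theta(z)=\Psi_t(z)^T(\theta-\beta)$.

By (1), $\nu_\theta\le M\mu$. Since $\theta_t$ is independent of the current contexts, the pulled arm has latent law $\bar\nu$. Theorem 3.3, followed by Jensen's inequality over $\Psi_t$, gives
$$\mathbb E_t[regret(t)]\le\sqrt{\Gamma\bar D_t}-\bar F_t\le\frac1\lambda\Big(\frac\alpha4\bar D_t-\lambda\bar F_t\Big)+\frac{\lambda\Gamma}\alpha.\tag{vi}$$

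**Exponential weights.** Let $J_t(\theta)=\alpha(D_t(\theta)^2-2\eta_tD_t(\theta))-\lambda F_t(\theta)$. Then $\pi_t(\theta)\propto\exp(-\sum_{t'<t}J_{t'}(\theta))$.

By A3, integrating out $\eta_t$ bounds $e^{-J_t(\theta)}$ by $e^{v-u}$, where $v=\lambda F_t(\theta)\in[-\frac12,\frac12]$ and $u=\alpha D_t(\theta)^2/2\in[0,\frac14]$. Furthermore,
$$e^{v-u}\le1+v-u+2v^2+2u^2\le1+v-u/2+8\lambda^2.$$
So $w_t=\sum_\theta\pi_t(\theta)e^{-J_t(\theta)}$ satisfies $\mathbb E_tw_t\le\exp(\lambda\bar F_t-\alpha\bar D_t/4+8\lambda^2)$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\log w_t\le\sum_t\big(\lambda\bar F_t-\alpha\bar D_t/4\big)+8\lambda^2T+\log(1/\delta).$$

The product of the $w_t$ telescopes, so $\sum_t\log w_t\ge-\log|\Theta|-\sum_tJ_t(\theta^\circ)$. Since $|D_t(\theta^\circ)|$ and $|F_t(\theta^\circ)|$ are at most $1/T$, we have $\mathbb E_te^{J_t(\theta^\circ)}\le e^{1/T}$. Hence $\sum_tJ_t(\theta^\circ)\le1+\log(1/\delta)$ with probability at least $1-\delta$.

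On these two events, $\sum_t(\alpha\bar D_t/4-\lambda\bar F_t)\le\Lambda+8\lambda^2T$. Summing (vi) gives
$$\sum_t\mathbb E_t[regret(t)]\le\frac\Lambda\lambda+16R^2\Gamma\lambda T=8R\sqrt{\Gamma T\Lambda}.$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, $R(T)$ exceeds this sum by at most $\sqrt{2T\log(1/\delta)}\le\sqrt{T\Lambda}$. ∎

## G Proof of Theorem 4.2

Let $n=T/s_0$, $a=(2k-1)!!$ and $\varepsilon^2=\log q/(28an)$.

**The instances.** Form $s_0$ disjoint blocks of $q$ coordinates. In each round, nature picks a block uniformly at random. It draws independent $z_{ij}(t)$, for $i\le N$ and $j\le q$, from the standard Gaussian law conditioned on $[-B,B]$. Arm $i$ has entries $(z_{ij}(t)/B)^k$ in the chosen block and zeros elsewhere.

Each latent vector has law at most $2\gamma$, so A2 holds with $M=2N$. Also $\mathbb Ez_{ij}^{2k}\le a$. The noise is standard Gaussian. In each block, $\beta$ has one entry equal to $\varepsilon B^k$, at an independent uniform position. The condition on $T$ gives $\|\beta\|_1\le1$.

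Fix a block. Condition on the sequence of chosen blocks and on $\beta$ outside this block. Suppose the block is chosen $n'\in[n/2,2n]$ times, which has probability at least $1-4/n\ge1/2$ by Chebyshev's inequality.

Let $\mathbb P_j$ be the law of the interaction when the nonzero position is $j$, and $\mathbb P_0$ the law when $\beta$ vanishes on the block. Let $Y_j$ be the sum of $z_{a(t),j}(t)^{2k}$ over the block's rounds. Call $j$ *heavy* if $Y_j>7an$.

**Few coordinates are heavy.** Let $u=\lceil B^{2k}\log N\rceil$, so that $u\le B^{4k}\le\sqrt q$. Using $e^x\le1+2x$ on $[0,1]$, every set $I$ of $u$ coordinates satisfies
$$\mathbb E\exp\Big(\max_i\sum_{j\in I}(z_{ij}/B)^{2k}\Big)\le Ne^{2ua/B^{2k}}\le e^{3ua/B^{2k}}.$$
The rounds are independent and $n'\le2n$. So all coordinates of $I$ are heavy with probability at most $e^{-uan/B^{2k}}\le q^{-2u}$.

By a union bound, $u$ or more coordinates are heavy with probability at most $1/q$. Therefore $\sum_j\mathbb P_0(j\text{ heavy})\le u\le\sqrt q$.

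**The true coordinate is rarely heavy.** Modify $\mathbb P_j$ by switching off the block's signal from the first round in which the running value of $Y_j$ exceeds $7an$. This does not change the probability that $j$ is heavy.

The modified means are determined before the noise, and their squares sum to at most $7an\varepsilon^2=\frac14\log q$. So the likelihood ratio with respect to $\mathbb P_0$ has second moment at most $q^{1/4}$. By Cauchy–Schwarz,
$$\frac1q\sum_j\mathbb P_j(j\text{ heavy})\le q^{1/8}\Big(\frac1q\sum_j\mathbb P_0(j\text{ heavy})\Big)^{1/2}\le q^{-1/8}\le B^{-k}.$$

**Regret.** If the true coordinate $j$ is not heavy, the learner's total mean reward in the block is at most $\varepsilon\sqrt{n'Y_j}\le\varepsilon n'\sqrt{14a}$. Otherwise it is at most $\varepsilon n'B^k$. Its expectation is thus at most $\varepsilon n'(\sqrt{14a}+1)$.

For large $N$ we have $\mathbb P(z_{ij}\ge\sqrt{\log N})\ge1/N$. So $\max_iz_{ij}\ge\sqrt{\log N}$ with probability at least $1/2$, and $\mathbb E\max_iz_{ij}^k\ge\frac12(\log N)^{k/2}-\sqrt a$.

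For $N\ge N_k$, the expected regret in the block is therefore at least $\varepsilon n'(\log N)^{k/2}/4$. Regret is nonnegative, so removing the conditioning and summing over blocks gives
$$\mathbb E[R(T)]\ge\frac{\varepsilon T(\log N)^{k/2}}{16}=\frac{\sqrt{s_0T\log q\,(\log N)^k}}{16\sqrt{28a}}.$$
This is an average over $\beta$, so some $\beta$ has at least this regret. ∎

## H Proof of Theorem 4.3

The first $n_0$ rounds cost at most $2n_0$. Work on the event of Lemma 3.4, and consider the phase $n<t\le\min(2n,T)$. Since $\Delta'$ is fixed before the phase, A4 and a union bound give, with probability at least $1-\delta$,
$$|b_i(t)^T\Delta'|\le\zeta/\sqrt n\quad\text{for all arms and rounds of all phases.}\tag{vii}$$

The rest is the analysis of a misspecified linear bandit, as in Lattimore et al. (2020). Write $\psi_t=\psi(x_t)$. Then $r_t-x_t^T\hat\beta=\psi_t^T\xi+x_t^T\Delta'+\eta_t$, and
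$$\hat\xi_t-\xi=G_t^{-1}\Big(-\xi+\sum_{n<t'\le t}\eta_{t'}\psi_{t'}+\sum_{n<t'\le t}(x_{t'}^T\Delta')\psi_{t'}\Big).$$
The entries of $\psi_t$ lie in $[-2,2]$, so $\log\det G_t\le\ell\log(1+4T)\le\ell L$. We apply (F4) in each phase with $\delta'=\delta/T$. For the last sum we use (vii) and the inequality $\|\sum y_{t'}\psi_{t'}\|_{G_t^{-1}}\le\|y\|_2$. With probability at least $1-\delta$, throughout all phases,
$$\|\hat\xi_t-\xi\|_{G_t}\le2\sqrt\ell+R\sqrt{3\ell L}+\zeta\le2\zeta.$$

The index of every arm in Step 5 is therefore at least its mean reward minus $\zeta/\sqrt n$. The index of the pulled arm is at most its mean reward plus $\zeta/\sqrt n+4\zeta\|\psi_t\|_{G_{t-1}^{-1}}$. Since also $regret(t)\le2\le4\zeta$,
$$regret(t)\le\frac{2\zeta}{\sqrt n}+4\zeta\min\{1,\|\psi_t\|_{G_{t-1}^{-1}}\}.$$
By (F4) and Cauchy–Schwarz, the phase costs at most $2\zeta\sqrt n+4\zeta\sqrt{2n\ell L}\le8\zeta\sqrt{n\ell L}$.

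The values of $\sqrt n$ over the phases sum to at most $3.5\sqrt T$. Hence $R(T)\le2n_0+28\zeta\sqrt{\ell LT}$ with probability at least $1-4\delta$. ∎
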